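# Modulus and Square Decompositions of Linear Rank in Polynomial Time for Almost All Integer Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The modulus model $X=|WH|$ and the component-wise square factorization $X=(WH)^{.2}$ are nonlinear matrix decompositions that require finding the signs of an $m\times n$ matrix of rank $r$. This problem is strongly NP-hard, and the published bound for generic inputs is $2^{O(r^3)}mn$ operations. We give a deterministic polynomial-time algorithm that solves it for almost all integer factors, at every rank $r\le c\min(m,n)$, where $c>0$ is an absolute constant. For all but an exponentially small fraction of the residues $(W \bmod 2,\ H\bmod 4)$, and whatever the other digits are, it recovers $WH$ from $|WH|$ up to row and column signs. Recovery also holds with high probability for standard Gaussian factors rounded to $O(\log\log mn)$ fractional bits. When $n$ is a large enough multiple of $r$, the guarantee over residues has a sharp threshold at $m=2r$. The algorithm solves linear systems over $\mathbb F_2$, and its analysis uses the polynomial Freiman–Ruzsa theorem. The product $WH$ must be exact: approximate decompositions are not covered.

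## 1. Introduction

A low-rank approximation describes a matrix $X\in\mathbb R^{m\times n}$ by a product $WH$, with $W\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$. A *nonlinear matrix decomposition* (NMD) [1] uses instead
$$X\approx f(WH),$$
where $f$ acts on each entry. Awari, Gillis and Vandaele [2] designed an alternating direction method of multipliers (ADMM) for four choices of $f$. Two of them discard signs: the modulus model, $f(t)=|t|$, and the component-wise square factorization (CSF), $f(t)=t^2$.

For these two models, ADMM does not reach a small error on noiseless instances with Gaussian factors, already at rank 5. The explanation given in [2] is that the search for the signs is NP-hard. As this is a worst-case statement, it leaves a basic question: *up to what rank can a typical instance be solved efficiently?*

We show that, when the factors have finite precision and their product is exact, the answer is a constant fraction of the dimension. The starting point is that $x\equiv -x\pmod 2$ for every integer $x$. Hence $|WH|$ is already a low-rank matrix modulo 2, and the signs can be sought one binary digit at a time.

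**Contributions.**

- We give a deterministic polynomial-time algorithm for the exact modulus and CSF problems with integer factors. It may report failure, but any answer it returns has minimum rank.
- We prove that it succeeds for all $r\le c\min(m,n)$, with probability exponentially close to one, if the last bit of each entry of $W$ and the last two bits of each entry of $H$ are independent and uniform. An adversary who sees these bits may choose all the others (Theorem 1).
- In this model, with $n$ a large enough multiple of $r$, we prove that $(2+\delta)r$ rows suffice, while with $(2-\delta)r$ rows the adversary can make the solution non-unique (Theorem 2).
- We deduce recovery for arbitrary real factors that have been perturbed by Gaussian noise and then rounded to a fine enough grid (Corollary 1).

**Outline.** Section 2 reviews earlier work, and Section 3 explains the choice of model. Section 4 presents the algorithm and its guarantees. The probabilistic analysis is in the Supplementary Material.

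## 2. Background on sign recovery

A *signing* of a nonnegative matrix $X$ is a real matrix $B$ with $|B|=X$. Two signings are *equivalent* if one is obtained from the other by negating some rows and columns. An exact modulus decomposition of $X$ is a factorization of a signing of rank at most $r$. Exact CSF is the same problem after taking entrywise square roots. Its smallest feasible rank is the square-root rank, which is NP-hard to compute [3].

Lefebvre, Vandaele and Gillis [4] proposed coordinate descent for CSF. Like ADMM, it comes with no guarantee of recovering the signs. The closest work to ours is by Gillis, Saha, Sicilia and Vandaele [5]. They prove that signing is strongly NP-hard, that it is polynomial for fixed $r$, and that generic real instances can be solved in $2^{O(r^3)}mn$ operations. This last bound is polynomial for $r=O((\log mn)^{1/3})$. We know of no earlier polynomial-time guarantee at linear rank.

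When $W$ is known, each column is a real phase retrieval problem. Balan, Casazza and Edidin [6] showed that $2r-1$ generic measurements determine every signal up to sign, and that fewer never do. Theorem 2(ii) adapts their counterexample. With essentially noiseless data, lattice reduction recovers a signal from $r+1$ Gaussian measurements [7, 8]. These methods also exploit exact arithmetic, but they need the measurement matrix, which is unknown here.

Our algorithm is a form of Hensel lifting, a classical technique used, for example, to solve linear systems [9] and to lift matrix multiplication schemes from $\mathbb F_2$ [10]. Its success condition is a binary analogue of the rigidity condition of Singer and Cucuringu for matrix completion [11]. The one deep result we rely on is the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [12].

## 3. Motivations

We study factors with random low-order bits for three reasons.

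a) Factors stored in fixed-point format are integers after scaling. Integer inputs are also the setting of the hardness results [3, 5], so the worst case and the typical case are compared in the same model of computation.

b) The model assumes nothing about the conditioning of $WH$, the size of its entries, or its signs. In particular, it yields a smoothed analysis in the sense of Spielman and Teng [13], with the perturbation applied to the factors.

c) Linear rank is the largest possible order for unique recovery, since at $r=\min(m,n)$ every signing is feasible.

## 4. Parity lifting for NMD

We write $\mathbb F=\mathbb F_2$, and a bar denotes reduction modulo 2. The rows of $W$ and $P$ are $w_i$ and $p_i$, and the columns of $H$ and $Q$ are $h_j$ and $q_j$. For a given integer matrix, $\Omega_k$ is the set of positions whose entry is an odd multiple of $2^k$. Thus $\Omega_0$ holds the odd entries.

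### 4.1. Updating the signs

Let $X$ be a nonnegative integer matrix such that $\bar X$ has rank $r$. Permute its rows and columns so that the leading $r\times r$ block $X_{11}$ has odd determinant. For an integer matrix $B\equiv X\pmod 2$, the Schur complement
$$S(B)=B_{22}-B_{21}B_{11}^{-1}B_{12}$$
has odd denominators, and it vanishes exactly when $B$ has rank $r$. Define over $\mathbb F$
$$G=\begin{pmatrix}\bar X_{21}\bar X_{11}^{-1}& I\end{pmatrix},\qquad G'=\begin{pmatrix}\bar X_{11}^{-1}\bar X_{12}\\ I\end{pmatrix}.$$
For $k\ge1$ and an integer matrix $Z$, we have
$$(B_{11}+2^kZ_{11})^{-1}\equiv B_{11}^{-1}-2^kB_{11}^{-1}Z_{11}B_{11}^{-1}\pmod{2^{k+1}}.$$
Expanding the Schur complement gives
$$S(B+2^kZ)\equiv S(B)+2^k\,G\bar ZG'\pmod{2^{k+1}}.\tag{1}$$
Negating an entry of $\Omega_k$ changes it by an odd multiple of $2^{k+1}$. By (1), the rank condition modulo $2^{k+2}$ is therefore linear in the sign changes on $\Omega_k$.

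> **Algorithm 1: Parity lifting**
>
> **Input:** A nonzero nonnegative integer matrix $X$.
> **Output:** A signing of $X$ of minimum rank, or failure.
>
> 1. *Normalize.* Delete the zero rows and columns. Divide each row by the largest power of 2 that divides it, then do the same for each column.
> 2. Compute $r=\operatorname{rank}\bar X$, $G$ and $G'$. Set $B\gets X$.
> 3. For each $k$ with $\Omega_k\ne\emptyset$, in increasing order, find $Z\in\mathbb F^{m\times n}$ supported on $\Omega_k$ such that
> $$GZG'=2^{-(k+1)}S(B)\bmod 2,\tag{2}$$
> and negate the entries of $B$ at which $Z_{ij}=1$. Report failure if (2) is undefined or has no solution.
> 4. If $S(B)=0$, undo the normalization and return $B$. Otherwise report failure.

Normalization gives a bijection between signings that preserves rank and equivalence. Every signing of the normalized matrix has an odd $r\times r$ minor. Hence any returned signing has minimum rank.

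**Computational cost.** System (2) has $|\Omega_k|$ unknowns and at most $mn$ equations. The sets $\Omega_k$ are disjoint, so Gaussian elimination costs $O((mn)^3)$ operations over $\mathbb F$ in total. If the entries of $X$ have $L$ bits, we also compute at most $L+1$ Schur complements of matrices with $L$-bit entries. The bit complexity is polynomial in $m$, $n$ and $L$.

**Example.** Let
$$X=\begin{pmatrix}2&3&5\\5&4&3\\3&1&8\end{pmatrix}.$$
Here $r=2$, $S(B)=\det B/\det B_{11}$, and $GZG'$ is the sum of the entries of $Z$. Since $\det X=-70$ is an odd multiple of 2, we negate one odd entry, say entry $(1,2)$. The determinant becomes 116, an odd multiple of 4, so we negate the entry equal to 2. The third row is now the sum of the first two.

### 4.2. Correctness of Algorithm 1

Let $A$ be an integer matrix, and let $\bar A=\bar W\bar H$ be a rank factorization over $\mathbb F$, of rank $r$. Set
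$$\mathcal T=\{P\bar H+\bar WQ:\ P\in\mathbb F^{m\times r},\ Q\in\mathbb F^{r\times n}\}.$$
For $X=|A|$, the kernel of $G$ is the column space of $\bar A$, and the left kernel of $G'$ is its row space. Hence $\mathcal T=\{Z:GZG'=0\}$.

**Definition.** The matrix $A$ is *parity-rigid* if:

- **(R1)** every $Z\in\mathcal T$ supported on $\Omega_0$ has the form $Z_{ij}=(a_i+b_j)\bar A_{ij}$, with $a\in\mathbb F^m$ and $b\in\mathbb F^n$;
- **(R2)** for every $k\ge1$, the only $Z\in\mathcal T$ supported on $\Omega_k$ is zero.

Both conditions depend only on $|A|$.

**Lemma 1 (Correctness).** *Let $A$ be parity-rigid, with $\operatorname{rank}A=\operatorname{rank}\bar A=r$ and no zero row or column in $\bar A$. On input $|A|$, Algorithm 1 returns a matrix equivalent to $A$. Every signing of $|A|$ of rank at most $r$ is equivalent to $A$.*

*Proof.* Normalization does nothing. We show by induction that, when $\Omega_k$ is about to be processed, $B$ agrees on $\Omega_0\cup\dots\cup\Omega_{k-1}$ with some $A'$ equivalent to $A$. For $k=0$, take $A'=A$.

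The induction hypothesis gives $A'=B+2^{k+1}Y$, where $Y$ is an integer matrix and $\bar Y$ marks the positions of $\Omega_k$ at which $B\ne A'$. Since $S(A')=0$, equation (1) shows that (2) is well defined and that $\bar Y$ solves it. For any solution $Z$, the matrix $Z+\bar Y$ lies in $\mathcal T$ and is supported on $\Omega_k$.

If $k\geq1$, then $Z=\bar Y$ by (R2), so the updated $B$ agrees with $A'$ on $\Omega_k$. If $k=0$, then by (R1) it agrees on $\Omega_0$ with $((-1)^{a_i+b_j}A'_{ij})$, which is equivalent to $A$. This completes the induction.

Any other signing of rank at most $r$ has rank exactly $r$ and satisfies the same hypotheses. It is therefore equivalent to the same output. ∎

### 4.3. Recovery guarantees

We say that $(W,H)\in\mathbb Z^{m\times r}\times\mathbb Z^{r\times n}$ is *recovered* if $WH$ has rank $r$, all signings of $|WH|$ of rank at most $r$ are equivalent to $WH$, and Algorithm 1 returns one of them. In that case the square-root rank of $(WH)^{.2}$ is $r$.

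The *residue* of $(W,H)$ is $(W\bmod2,\ H\bmod4)$. A residue is *safe* if every integer pair with this residue is recovered.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $1\le r\le c\min(m,n)$, the fraction of residues that are not safe is at most $2^{-c\min(m,n)}$.*

**Theorem 2.** *For every $\delta\in(0,1/2]$ there are $C,c>0$ with the following properties.*

*(i) If $m\ge(2+\delta)r$ and $n\ge Cr$, the fraction of residues that are not safe is at most $C(m+n)2^{-cr}$.*

*(ii) If $(1+\delta)r\le m\le(2-\delta)r$ and $n\ge r$, the fraction of safe residues is at most $C2^{-cr}$. More precisely, outside a fraction $C2^{-cr}$, every residue is that of a pair for which $|WH|$ has a signing of rank at most $r$ not equivalent to $WH$.*

**Corollary 1.** *Let $c$ and $r$ be as in Theorem 1. Add independent $\mathcal N(0,\sigma^2)$ variables to the entries of arbitrary real factors. Let $W$ and $H$ be obtained by rounding the results to the nearest multiples of $2^{-\beta}$, where $\beta$ is an integer and $\sigma2^\beta\ge1$. Then $(2^\beta W,2^\beta H)$ is recovered with probability at least*
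$$1-2^{-c\min(m,n)}-2(m+n)r\,e^{-\sigma^24^\beta}.$$

For standard Gaussian factors, any $\beta$ with $4^\beta\ge3\ln(mn)$ makes the last term $O(1/(mn))$. Errors smaller than $2^{-2\beta-1}$ in the entries of $|WH|$ are harmless, since rounding removes them.

The main difficulty is that the positions $\Omega_0$ are not sampled independently of $\mathcal T$: both are determined by $\bar A$. We first show that any element of $\mathcal T$ supported on $\Omega_0$ is subject to local additive constraints (Section S1). The Freiman–Ruzsa theorem then shows that a new random column eliminates a candidate $P$, except with probability exponentially small in its rank distance from the trivial solutions (Section S2). This is strong enough for a union bound with $O(r)$ columns. Section S3 completes the proofs.

## 5. Conclusion

For almost all integer factors, exact modulus and square decompositions can be computed in polynomial time up to a rank proportional to the dimension. The worst-case hardness of these models does not extend to typical exact instances in this range.

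The method relies on the last digits of the data, so it does not apply when the product $WH$ has itself been rounded. We have not estimated the constant in Theorem 1, and we report no numerical experiments. The threshold in Theorem 2 concerns adversarial higher digits, and says nothing against uniqueness for Gaussian factors.

The best constant for square matrices is open. Counting unknowns and equations shows that (R1) requires $|\Omega_0|\le(m-r)(n-r)+m+n$. With about half of the entries odd and $m=n$, this limits $r$ to about $(1-1/\sqrt2)n$. We do not know whether this limit is attained.

---

# Supplementary Material

Throughout, $\delta\in(0,1/2]$ is fixed, and all constants depend only on $\delta$. The positive constants $c$ and $C$ may change from line to line. Logarithms are in base 2.

## S1. Properties of a random binary factor

**Setting.** In Sections S1 and S2, all matrices are over $\mathbb F$, the rank $r$ is sufficiently large, and $m=\lceil(2+\delta)r\rceil$. We treat two cases at once:
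$$d=r,\quad \mathcal A=\mathbb F^r\qquad\text{or}\qquad d=r+1,\quad\mathcal A=\mathbb F^r\times\{1\}.$$
The first will give (R1), and the second (R2). Let $\mathcal A_0\cong\mathbb F^r$ be the direction space of $\mathcal A$. The *truncation* of a vector consists of its first $r$ coordinates. The *density* of a subset of $\mathcal A$ is its size divided by $2^r$.

We use two elementary facts. A subspace of $\mathbb F^d$ that meets $\mathcal A$ is spanned by its points in $\mathcal A$. A linear form that is not identically zero on an affine subspace equals 1 on at least half of it.

The rows of $W\in\mathbb F^{m\times d}$ are independent and uniform in $\mathcal A$. Given $P\in\mathbb F^{m\times d}$, a *witness* for $h\in\mathcal A$ is a vector $q\in\mathbb F^d$ such that
$$\operatorname{supp}(Ph+Wq)\subseteq\operatorname{supp}(Wh).$$
If $q$ is a witness for $h$, so is $q+h$.

**A dimension inequality.** Let $s\ge3$ be odd. Let $V$ be the quotient of $\mathbb F^{s\times s}$ by the matrices of the form $(x_\mu+y_\nu)_{\mu,\nu}$, so that $\dim V=(s-1)^2$. For $\tau=(\xi,\zeta)\in\mathbb F^s\times\mathbb F^s$, let $V_\tau\subseteq V$ be the image of the matrices that vanish on
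$$\Gamma_\tau=\{(\mu,\nu):\xi_\mu=\zeta_\nu\}.$$
Put $\lambda_s=1-\frac{s^2}{2(s-1)^2}$, which tends to $1/2$ as $s$ grows.

**Lemma S1 (Average codimension).** *For every subspace $U\subseteq V$ and uniform $\tau$,*
$$\mathbb E_\tau\big[\dim U-\dim(U\cap V_\tau)\big]\ge\lambda_s\dim U.$$

*Proof.* We use the standard symmetry argument for submodular functions. Let $g(U)$ be the left side minus the right side. Since $(U\cap V_\tau)+(U'\cap V_\tau)\subseteq(U+U')\cap V_\tau$, we have
$$g(U+U')+g(U\cap U')\le g(U)+g(U').$$
The sum of two minimizers of $g$ is therefore a minimizer. Hence there is a unique largest minimizer $U^*$, and it is invariant under row and column permutations.

Suppose $U^*\neq0$, and let $Y$ represent a nonzero element of it. Some $2\times2$ submatrix of $Y$, in rows $\mu,\mu'$ and columns $\nu,\nu'$, has odd sum. Add to $Y$ its copy with these rows swapped, and add to the result its copy with these columns swapped. This produces $(e_\mu+e_{\mu'})(e_\nu+e_{\nu'})^\top$.

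By invariance, $U^*$ contains the class of $xy^\top$ for all $x,y$ of even weight. As $s$ is odd, we may take $x=e_\mu+\mathbf 1$ and $y=e_\nu+\mathbf 1$, which gives the class of any $e_\mu e_\nu^\top$. Thus $U^*=V$.

Finally, $g(0)=0$. Also $g(V)\ge0$, because $\mathbb E\dim V_\tau\le s^2-\mathbb E|\Gamma_\tau|=s^2/2$. ∎

**Grids.** A *grid* is a tuple $(u_1,\dots,u_s,v_1,\dots,v_s)\in\mathcal A^s\times\mathcal A_0^s$. Its *points* are $h_{\mu\nu}=u_\mu+v_\nu$, and its *corner* is $(h_{11},h_{12},h_{21})$. The corner of a uniform grid is uniform in $\mathcal A^3$, and its three vectors sum to $h_{22}$.

A grid is *good* if, for every $P$ and every family of witnesses $q_{\mu\nu}$ for all its points,
$$q_{11}+q_{12}+q_{21}+q_{22}\in\operatorname{span}(h_{11},h_{12},h_{21}).\tag{S1}$$

**Lemma S2 (Typical factors).** *There are an odd $s$ and $\varepsilon>0$ such that the following hold with probability at least $1-2^{-cr}$.*

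- **(W1)** *The truncations of any $\lfloor\varepsilon r\rfloor$ rows of $W$ are linearly independent.*
- **(W2)** *At least $9/10$ of the $h\in\mathcal A$ are regular, meaning that for every $q\notin\{0,h\}$, more than $\varepsilon r$ rows satisfy $\langle w_i,h\rangle=0$ and $\langle w_i,q\rangle=1$.*
- **(W3)** *All but a fraction $2^{-\varepsilon r}$ of the grids are good.*

*Proof.* *(W1).* The truncations of a fixed nonempty set of rows sum to zero with probability $2^{-r}$. For small $\varepsilon$, there are at most $2^{r/2}$ sets of size at most $\varepsilon r$.

*(W2).* Fix $h$ with nonzero truncation. By Chernoff's bound, at least $N=\lceil(1+\delta/4)r\rceil$ rows are orthogonal to $h$, except with probability $2^{-cr}$. Condition on the set of indices of these rows. For $q\notin\{0,h\}$, each of them independently satisfies $\langle w_i,q\rangle=1$ with probability at least $1/2$. So $h$ fails to be regular with conditional probability at most
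$$2^{d-N}\sum_{t\le\varepsilon r}\binom Nt\le2^{-cr}$$
for small $\varepsilon$. Only a fraction $2^{-r}$ of $\mathcal A$ has zero truncation. Markov's inequality gives (W2).

*(W3).* Choose $s$ and $\gamma>0$ such that $(1-\gamma)\lambda_s(2+\delta)\ge1+\delta/4$. Fix a grid whose $2s$ vectors have independent truncations. This excludes at most a fraction $2^{2s-r}$ of the grids. Define the *type* of $w\in\mathbb F^d$ as
$$\tau(w)=\big((\langle w,u_\mu\rangle)_\mu,\ (\langle w,v_\nu\rangle)_\nu\big),$$
and let $K=\mathcal A_0\cap\ker\tau$.

The types of the rows are independent and uniform. Except with probability $2^{-cr}$, each type occurs at least $(1-\gamma)m/4^s$ times. Condition on such a sequence of types. The rows are then independent and uniform on cosets of $K$.

Let $\Phi:\mathbb F^d\to V$ be linear, and suppose $U=\Phi(K)$ has dimension $t\ge1$. The vector $\Phi(w_i)$ is uniform on a coset of $U$. It lies in $V_{\tau(w_i)}$ with probability at most $|U\cap V_{\tau(w_i)}|/|U|$. By Lemma S1,
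$$\mathbb P\big[\Phi(w_i)\in V_{\tau(w_i)}\text{ for all }i\big]\le2^{-(1-\gamma)\lambda_smt}\le2^{-(1+\delta/4)rt}.$$
There are at most $C2^{rt}$ such maps: choose $U$, a map $K\to U$, and the values on a complement of $K$, which has dimension at most $2s+1$. Summing over $t$, we find that except with probability $2^{-cr}$,
$$\text{every linear }\Phi\text{ with }\Phi(w_i)\in V_{\tau(w_i)}\text{ for all }i\text{ vanishes on }K.\tag{S2}$$

We check that the grid is then good. Given $P$ and witnesses $q_{\mu\nu}$, let $\Phi(w)$ be the class of $(\langle w,q_{\mu\nu}\rangle)_{\mu,\nu}$. The matrix
$$\big(\langle p_i,u_\mu\rangle+\langle p_i,v_\nu\rangle+\langle w_i,q_{\mu\nu}\rangle\big)_{\mu,\nu}$$
represents $\Phi(w_i)$, and it vanishes on $\Gamma_{\tau(w_i)}$ by the definition of a witness. So $\Phi$ vanishes on $K$ by (S2). Every $w\in\mathcal A$ has the type of some row, and differs from that row by an element of $K$. Hence $\Phi(w)\in V_{\tau(w)}$ for all $w\in\mathcal A$.

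Suppose $w\in\mathcal A$ is orthogonal to the three corner vectors. Then $\Gamma_{\tau(w)}$ contains the leading $2\times2$ block. The sum over this block is a well-defined linear form on $V$, and it vanishes on $V_{\tau(w)}$. Thus $w$ is orthogonal to $q_{11}+q_{12}+q_{21}+q_{22}$. Such vectors $w$ exist, for instance those of type 0, so they span $\{h_{11},h_{12},h_{21}\}^\perp$. This proves (S1).

The expected fraction of grids that are not good is therefore at most $2^{-cr}$. Markov's inequality gives (W3) for small $\varepsilon$. ∎

## S2. From local to global linearity

Call $P$ *trivial* if $P=WM+\operatorname{diag}(a)W$ for some $M\in\mathbb F^{d\times d}$ and $a\in\mathbb F^m$. Let $E(P)$ be the set of $h\in\mathcal A$ that have a witness, and let $\alpha(P)$ be its density. Adding a trivial matrix to $P$ does not change $E(P)$.

In the next two lemmas, $W$ is fixed and satisfies (W1)–(W3). A triple in $\mathcal A^3$ is *coherent* if it is the corner of a good grid whose points all lie in $E=E(P)$. By Jensen's inequality, the fraction of grids with all points in $E$ is
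$$\mathbb E_{u_1,\dots,u_s}\Big(\mathbb E_v\prod_\mu 1_E(u_\mu+v)\Big)^s\ge\alpha(P)^{s^2}.$$
By (W3),
$$\text{the fraction of coherent triples is at least }\alpha(P)^{s^2}-2^{-\varepsilon r}.\tag{S3}$$

We need the following form of the polynomial Freiman–Ruzsa theorem.

**Theorem S1 ([12, Corollary 1.5]).** *There are absolute constants $c_*,C_*>0$ with the following property. If $f:\mathbb F^r\to\mathbb F^N$ satisfies $f(x+y)=f(x)+f(y)$ for at least a fraction $\theta$ of the pairs $(x,y)$, then $f$ agrees with some linear map on at least a fraction $c_*\theta^{C_*}$ of $\mathbb F^r$.*

**Lemma S3 (Many witnesses force low rank).** *There are $\varepsilon',C_1>0$ such that, if $\alpha=\alpha(P)\ge2^{-\varepsilon'r}$, then after adding a trivial matrix to $P$:*

*(a) $\operatorname{rank}P\le C_1\log(2/\alpha)$;*

*(b) a single vector $q_0$ is a witness for every point of a set of density at least $(\alpha/2)^{C_1}$.*

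*Proof.* *An affine family of witnesses.* For small $\varepsilon'$, (S3) shows that at least a fraction $\alpha^{s^2}/2$ of the triples are coherent. Choose a witness $q(h)$ for each $h\in E$. Replace it by $q(h)+h$ with probability $1/2$, independently for each $h$.

For a coherent triple of distinct vectors, (S1) implies that
$$q(h_1)+q(h_2)+q(h_3)+q(h_1+h_2+h_3)=0\tag{S4}$$
holds with probability at least $1/8$. If two of the vectors coincide, (S4) always holds. We may therefore fix the witnesses and some $h_0\in E$ so that $(h_0,h_0+x,h_0+y)$ is coherent and satisfies (S4) for at least a fraction $\theta=\alpha^{s^2}/16$ of the pairs $(x,y)\in\mathcal A_0^2$.

Define $f:\mathcal A_0\to\mathbb F^d\oplus\mathbb F^{\mathcal A_0}$ by
$$f(x)=\begin{cases}(q(h_0+x)+q(h_0),\,0)&\text{if }h_0+x\in E,\\ (0,\,e_x)&\text{otherwise.}\end{cases}$$
By Theorem S1, a linear map agrees with $f$ on at least $c_*\theta^{C_*}2^r$ points. At most $r$ of them are of the second kind, because the $e_x$ are linearly independent. For small $\varepsilon'$, these are at most half of the points of agreement.

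Consequently, $q(h)=Mh+q_0$ for some $M$ and $q_0$ on a set $E'\subseteq E$ of density at least $(\alpha/2)^C$, where $C$ does not depend on $\varepsilon'$. Replace $P$ by $P+WM$. Now $q_0$ is a witness for every point of $E'$.

*The rank bound.* For each $i$, the set $E'$ avoids
$$\{h:\ \langle w_i,h\rangle=0,\ \ \langle p_i,h\rangle=1+\langle w_i,q_0\rangle\}.$$
Take a maximal set of indices $i$ whose vectors $w_i,p_i$ are jointly linearly independent. Let $t$ be its size, and let $U$ be the span of these $2t$ vectors. By independence, $|E'|\le(3/4)^t2^d$, so $t\le C\log(2/\alpha)$.

For small $\varepsilon'$, we have $2t+1\le\varepsilon r$. By (W1), at most $2t$ rows of $W$ lie in $U$. For each other row, maximality gives $p_i+a_iw_i\in U$ for some $a_i\in\mathbb F$. Thus $P+\operatorname{diag}(a)W$ has rank at most $4t$. Adding $\operatorname{diag}(a)W$ does not change the witnesses, so (a) and (b) both hold. ∎

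**Lemma S4 (A gap below density one).** *There is $\eta>0$ such that $\alpha(P)>1-\eta$ implies that $P$ is trivial.*

*Proof.* Take $\eta<1/10$. By Lemma S3, we may assume that $\operatorname{rank}P\le k_0$, and that $q_0$ is a witness on a set of density bounded below by a constant. Pass to a subset $E_0$ of density at least $\rho$ on which $Ph$ is constant. The constants $k_0$ and $\rho>0$ do not depend on $\eta$.

By (S3), at most a fraction $s^2\eta+2^{-\varepsilon r}$ of the triples are not coherent. Choose $\eta$ so that this is at most $2^{-k_0}\rho^2/2$ for large $r$.

*Reduction to boundedly many rows.* Let $F$ be a nonempty fiber of $h\mapsto Ph$ on $\mathcal A$. It has density at least $2^{-k_0}$, so at least half of the triples in $F\times E_0\times E_0$ are coherent. Fix $h\in F$ and $g\in E_0$ such that $(h,g,g')$ is coherent for at least half of the $g'\in E_0$. Fix a witness $q$ for $h$.

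For such a $g'$, put $h'=h+g+g'$, and let $q'$ be a witness for $h'$. Then $Ph'=Ph$. Using $q_0$ as the witness for both $g$ and $g'$ in (S1) gives
$$q+q'\in\operatorname{span}(h,g,g')=\operatorname{span}(h,g,h').$$
Hence some vector of $q+\operatorname{span}(h,g)$ is a witness for $h'$.

There are at most four such vectors, and they do not depend on $g'$. So a single $y\in Ph+\operatorname{im}W$ satisfies $\operatorname{supp}y\subseteq\operatorname{supp}(Wh')$ for a set of $h'$ of density at least $\rho/8$. By (W1), this density is at most $2^{-\min(|\operatorname{supp}y|,\lfloor\varepsilon r\rfloor)}$. Therefore $|\operatorname{supp}y|\le\log(8/\rho)$.

There are at most $2^{k_0}$ fibers, and $\mathcal A$ spans $\mathbb F^d$. Modulo $\operatorname{im}W$, all columns of $P$ are thus supported on one set $I$ of size at most $2^{k_0}\log(8/\rho)\le\varepsilon r$. After adding a matrix $WM$, we have $p_i=0$ for $i\notin I$.

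*The remaining rows.* Let $h\in E$ be regular, with witness $q$. If $i\notin I$ and $\langle w_i,h\rangle=0$, then $\langle w_i,q\rangle=0$. Regularity forces $q\in\{0,h\}$. It follows that $\langle p_i,h\rangle=0$ for every $i$ with $\langle w_i,h\rangle=0$.

Now fix $i$. By (W1), the affine space $\mathcal A\cap w_i^\perp$ has density $1/2$. The regular points of $E$ have density above $4/5$, so they cover more than half of it. Hence $\langle p_i,\cdot\rangle$ vanishes on this space, and on its span $w_i^\perp$. This gives $p_i\in\{0,w_i\}$ for every $i$, so $P$ is trivial. ∎

**Corollary S1 (Only trivial solutions).** *Let $H$ have $n\ge Cr$ independent uniform columns in $\mathcal A$, independent of $W$. With probability at least $1-2^{-cr}$, every pair $(P,Q)$ with $\operatorname{supp}(PH+WQ)\subseteq\operatorname{supp}(WH)$ has $P$ trivial.*

*Proof.* Condition on $W$ satisfying (W1)–(W3). Let $P$ be nontrivial, of minimum rank $k\ge1$ in its class modulo the trivial matrices. We claim that $\alpha=\alpha(P)\le2^{-c_1k}$ for a constant $c_1>0$.

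If $\alpha<2^{-\varepsilon'r}$, this follows from $k\le2r$. Otherwise, Lemma S3 gives $k\le C_1\log(2/\alpha)$. Lemma S4 gives $\alpha\le1-\eta$, so $\log(2/\alpha)\le C\log(1/\alpha)$, and the claim follows.

The support condition requires every column of $H$ to lie in $E(P)$, which has probability $\alpha^n$. There are at most $2^{k(m+d)}$ matrices of rank $k$. The failure probability is therefore at most
$$\sum_{k\ge1}2^{k(m+d-c_1n)}\le2^{-r}$$
when $C$ is large. ∎

## S3. Proofs of the recovery guarantees

We return to integer factors. Probabilities refer to a uniformly random residue.

**Extending parity-rigidity.** A family of vectors $w\in\mathbb F^r$ *resolves* $h\neq0$ if its members with $\langle w,h\rangle=0$ span $h^\perp$, and its members with $\langle w,h\rangle=1$ span $\mathbb F^r$. We need two estimates for $N$ independent uniform vectors.

- **(E1)** If $N\ge(2+\delta)r$ and $r$ is large, they resolve a fixed $h\ne0$ except with probability $2^{-cr}$.
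- **(E2)** They resolve all $h\ne0$ except with probability $2\cdot4^r(3/4)^N$.

A failure means that some $q\notin\{0,h\}$ is orthogonal to the first class, or some $q\ne0$ to the second. For (E1), both classes have at least $(1+\delta/4)r$ members, except with probability $2^{-cr}$. Given this, each such $q$ is orthogonal to its class with probability at most $2^{-(1+\delta/4)r}$, and we sum over $q$. For (E2), each vector rules out a given pair $(h,q)$ with probability at least $1/4$.

**Lemma S5 (Extension).** *Let $A=WH$, with all $\bar w_i$ and $\bar h_j$ nonzero. Suppose that $A(I,J)$ is parity-rigid and has rank $r$ modulo 2. If $(\bar w_i)_{i\in I}$ resolves every $\bar h_j$, and $(\bar h_j)_{j\in J}$ resolves every $\bar w_i$, then $A$ is parity-rigid.*

*Proof.* Let $Z=P\bar H+\bar WQ$ be supported on $\Omega_k$. If $k\ge1$, then $Z(I,J)=0$. If $k=0$, the same holds after adding a matrix of the form $((a_i+b_j)\bar A_{ij})$, which lies in $\mathcal T$.

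Since $\bar W(I,:)$ and $\bar H(:,J)$ have rank $r$, there is $M$ with $P(I,:)=\bar W(I,:)M$ and $Q(:,J)=M\bar H(:,J)$. Replacing $(P,Q)$ by $(P+\bar WM,\ Q+M\bar H)$ leaves $Z$ unchanged and makes both blocks zero.

Now $Z(I,j)=\bar W(I,:)q_j$ for every $j$. If $k=0$, this vector vanishes where $\langle\bar w_i,\bar h_j\rangle=0$, so $q_j\in\{0,\bar h_j\}$. If $k\ge1$, it vanishes where $\langle\bar w_i,\bar h_j\rangle=1$, so $q_j=0$. The same argument applies to each $p_i$. This gives (R1) and (R2). ∎

**Lemma S6 (Parity-rigidity is typical).** *Let $m\ge(2+\delta)r$ and $n\ge Cr$. For all but a fraction $C(m+n)2^{-cr}$ of the residues, $\bar W$ and $\bar H$ have rank $r$, all $\bar w_i$ and $\bar h_j$ are nonzero, and $WH$ is parity-rigid for every integer pair with this residue.*

*Proof.* By enlarging $C$, we may assume that $r$ is large. First take $m=\lceil(2+\delta)r\rceil$ and $n=C_2r$, for a large integer $C_2$. Except with probability $2^{-cr}$, the following hold.

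1. All $\bar w_i$ and $\bar h_j$ are nonzero. The rows of $\bar W$ resolve every $\bar h_j$, and the columns of $\bar H$ resolve every nonzero vector. In particular, both matrices have rank $r$.
2. The conclusion of Corollary S1 holds for $(\bar W,\bar H)$, and also for
$$\widehat W=\begin{pmatrix}\bar W&\mathbf 1\end{pmatrix},\qquad\widehat H=\begin{pmatrix}\bar H\\ \mathbf 1^\top\end{pmatrix}.$$
3. Let $w\in(\mathbb Z/4)^r$ with $\bar w\ne0$, $\ell\in\mathbb F^r$ and $t\in\mathbb F$ be such that the system $\langle\bar w,h\rangle=0$, $\langle\ell,h\rangle=t$ is solvable. Then, for each $e\in\{0,2\}$, some column satisfies $\langle w,h_j\rangle\equiv e\pmod4$ and $\langle\ell,\bar h_j\rangle=t$.

Property 1 follows from (E1) and (E2). For Property 3, $\bar h_j$ solves the system with probability at least $1/4$. The second binary digits of $h_j$ then give each value of $e$ with probability $1/2$. So Property 3 fails with probability at most $4\cdot8^r(7/8)^n$.

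These properties depend only on the residue. Let $A=WH$ for any integer pair with this residue, and let $Z=P\bar H+\bar WQ$.

*(R1).* Suppose $Z$ is supported on $\Omega_0$. By Property 2, $P=\bar WM+\operatorname{diag}(a)\bar W$. Thus $Z+\operatorname{diag}(a)\bar A=\bar WQ'$ for some $Q'$, and this matrix is supported on $\Omega_0$. By Property 1, $q'_j\in\{0,\bar h_j\}$ for every $j$, as required.

*(R2).* Suppose $Z$ is supported on $\Omega_k$ with $k\ge1$, so that it vanishes on $\Omega_0$. The matrix $\widehat W\widehat H=\bar A+\mathbf 1\mathbf 1^\top$ vanishes exactly on $\Omega_0$. Append a zero column to $P$ and a zero row to $Q$. Property 2 gives
$$\begin{pmatrix}P&0\end{pmatrix}=\widehat W\begin{pmatrix}M&\ell'\\ \ell^\top&\omega\end{pmatrix}+\operatorname{diag}(a)\widehat W.$$
We may assume $\omega=0$, by adding the identity to the block matrix and $\mathbf 1$ to $a$ if necessary. Then $a=\bar W\ell'$ and $P=\bar WM+\mathbf 1\ell^\top+\operatorname{diag}(\bar W\ell')\bar W$. Define
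$$Z'_{ij}=(1+\bar A_{ij})\big(\langle\bar w_i,\ell'\rangle+\langle\ell,\bar h_j\rangle\big).$$
Expanding shows that the columns of $Z+Z'$ lie in $\operatorname{im}\bar W$. As $Z+Z'$ vanishes on $\Omega_0$, Property 1 gives $Z=Z'$.

Suppose $(\ell,\ell')\ne0$. If $\ell=0$, choose $i$ with $\langle\bar w_i,\ell'\rangle=1$. Otherwise, choose $i$ with $\bar w_i\ne\ell$. In both cases, Property 3 applies to $w_i\bmod4$, $\ell$ and $t=1+\langle\bar w_i,\ell'\rangle$. It shows that $Z$ equals 1 at a position where $A\equiv2\pmod 4$, and at another where $A\equiv0\pmod4$. These cannot both lie in $\Omega_k$. Hence $(\ell,\ell')=0$ and $Z=0$.

For larger $m$ and $n$, apply the above to the leading $\lceil(2+\delta)r\rceil\times C_2r$ block. Except with further probability $(m+n)2^{-r}+n2^{-cr}$, all $\bar w_i$ and $\bar h_j$ are nonzero, and the rows of this block resolve every $\bar h_j$. Lemma S5 completes the proof. ∎

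**Proof of Theorem 2.** Part (i) follows from Lemmas S6 and 1.

For part (ii), the following hold except with probability $C2^{-cr}$.

- The matrix $\bar W$ has rank $r$. This fails with probability at most $2^{r-m}$.
- The vector $\bar h_1$ is nonzero and orthogonal to at most $r-2$ rows of $\bar W$. This follows from Chernoff's bound, since $m/2\le(1-\delta/2)r$.
- For any two nonzero rows of $\bar W$, some $\bar h_j$ with $j\ge2$ has inner product 1 with both. This fails with probability at most $m^2(3/4)^{n-1}$.

Fix any integer pair with such a residue. Choose $x\in\mathbb Z^r$ such that $\bar x\notin\{0,\bar h_1\}$ and $\bar x$ is orthogonal to all the rows that are orthogonal to $\bar h_1$. Put $y=h_1+x$.

Each $w_i$ has an even inner product with some $z\in\{x,y\}$. Choose an odd coordinate $z_l$ of $z$, and replace $w_i$ by $z_lw_i-\langle w_i,z\rangle e_l$. This preserves $\bar w_i$ and makes $\langle w_i,z\rangle=0$.

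Every row is now orthogonal to $x$ or to $y$. Hence replacing $h_1=y-x$ by $y+x$ does not change $|WH|$. Since $\bar W$ has rank $r$, there are rows $i$ and $i'$ with $\langle w_i,x\rangle$ and $\langle w_{i'},y\rangle$ odd. The replacement negates the nonzero entry $(i,1)$ and preserves the nonzero entry $(i',1)$.

Choose $j\ge2$ such that entries $(i,j)$ and $(i',j)$ are odd. The product of these four entries changes sign. This product is invariant under equivalence, so the two signings are not equivalent. ∎

**Proof of Theorem 1.** Take $\delta=1/2$, let $N=\min(m,n)$, and let $r_1$ be a large constant.

We first describe the normalization when $\bar W$ and $\bar H$ have rank $r$. A row of $WH$ is then divisible by $2^t$ exactly when the corresponding $w_i$ is, and likewise for columns. Normalization thus deletes the zero vectors $w_i,h_j$, and divides the others by powers of 2 until they are nonzero modulo 2. Vectors already nonzero modulo 2 are unchanged. By Lemma 1, it suffices to show that the normalized product is parity-rigid.

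*Case $r\ge r_1$.* Let $C_3$ be a large integer. Consider $\lfloor N/(C_3r)\rfloor$ blocks of size $C_3r\times C_3r$, with disjoint row sets and disjoint column sets. With probability at least $1-2^{-c_2r}$, for a constant $c_2>0$, the residue of a given block has two properties. It satisfies the conclusion of Lemma S6, and, by (E2), its vectors $\bar w_i$ and its vectors $\bar h_j$ each resolve every nonzero vector.

These events are independent across blocks. For $N\ge C_3r$, they all fail with probability at most $2^{-c_2N/(2C_3)}$. A block for which the event holds is unchanged by normalization. Lemma S5 then shows that the normalized product is parity-rigid.

*Case $r<r_1$.* Except with probability $2\cdot4^{r_1}(1-4^{-r_1})^N$, every vector of $\mathbb F^r$ occurs as some $\bar w_i$, and every vector of $(\mathbb Z/4)^r$ occurs as some $h_j\bmod4$. Pass to the normalized factors, with product $A$, and let $Z=P\bar H+\bar WQ$.

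Suppose $Z$ is supported on $\Omega_0$. Call row $i$ *fixed* if $p_i\in\{0,\bar w_i\}$, and column $j$ *fixed* if $q_j\in\{0,\bar h_j\}$. Column $j$ is fixed as soon as $\bar h_j^\perp$ is spanned by the vectors $\bar w_i$ of some fixed rows. The symmetric statement holds for rows.

Select rows with $\bar w_i=e_1,\dots,e_r,\mathbf 1$. The substitution $(P,Q)\mapsto(P+\bar WM,\ Q+M\bar H)$ can make $p_i=0$ on the first $r$ of them. A second substitution, with $M$ diagonal, makes all the selected rows fixed.

Every column with $\bar h_j$ of weight one or two is then fixed. Each hyperplane of $\mathbb F^r$ is spanned by its vectors of weight at most two, so all rows are fixed. It follows that all columns are fixed, which is (R1).

Suppose instead that $Z$ is supported on $\Omega_k$ with $k\ge1$. If $\bar h_j=\bar h_{j'}$, then $q_j+q_{j'}$ is orthogonal to all $\bar w_i$ with $\langle\bar w_i,\bar h_j\rangle=1$. These vectors span $\mathbb F^r$, so columns $j$ and $j'$ of $Z$ are equal.

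For every even entry $A_{ij}$, there is such a $j'$ with $A_{ij'}\equiv A_{ij}+2\pmod4$. The two positions cannot both lie in $\Omega_k$, so $Z_{ij}=0$. This is (R2).

Finally, $1\le r\le cN$ forces $N\ge1/c$. For small enough $c$, we have $N\ge C_3r$, and the failure probability in each case is at most $2^{-cN}$. ∎

**Proof of Corollary 1.** Each entry of $2^\beta W$ or $2^\beta H$ is the nearest integer to a Gaussian variable $Y$ of standard deviation $\varsigma=\sigma2^\beta\geq1$. The density of $Y\bmod4$ has the Fourier series
$$\frac14\Big(1+2\sum_{k\ge1}e^{-\pi^2k^2\varsigma^2/8}\cos\frac{\pi k(y-\mathbb EY)}2\Big).$$
Its total variation distance from the uniform density is at most $\sum_{k\ge1}e^{-k\varsigma^2}\le2e^{-\varsigma^2}$. The same bound holds for the rounded value modulo 4.

There are $(m+n)r$ independent entries. The residue is therefore within total variation distance $2(m+n)re^{-\varsigma^2}$ of uniform, and Theorem 1 gives the result. ∎
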